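\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\xb}{\pmb{x}}
\newcommand{\yb}{\pmb{y}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\betaopt}{\beta_{\sf opt}}
\newcommand{\eps}{\varepsilon}

\title{Local Decodability Can Cost a Polynomial Factor in Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An index code has locality $r$ if each receiver decodes from a fixed set of codeword positions, at most $r$ of them per demanded symbol. We ask how much broadcast rate must be given up for small locality when codes may be non-linear and messages may be arbitrarily long. We show that the loss can be polynomial. For an absolute, though very small, constant $\delta>0$, there is an explicit infinite family of directed side information graphs on $N$ vertices for which every code of locality at most $N^\delta$ has rate at least $N^\delta$ times the optimum. For unicast problems in which a receiver may demand several messages, we also show that the trivial bound on locality can be tight up to a constant. In the problems we construct, every code with rate within a factor $1+10^{-9}$ of the optimum has a receiver that reads at least $1/200$ of the codeword, although its demand is an arbitrarily small fraction of the codeword length. Both results come from one information inequality. It uses a violation of Ingleton's inequality to show that a few receivers cannot decode without learning a constant fraction of the broadcast.
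\end{abstract}

\section{Introduction}

In index coding~\cite{BiK,BBJK}, a server broadcasts one codeword to many receivers, each of which already holds some of the messages and wants others. Coding across messages can make the codeword much shorter than the list of all demands. It may still be far longer than any single demand, and a receiver that has to listen to all of it pays for the bandwidth that the server saves.

\emph{Locally decodable index codes}, introduced by Haviv and Langberg~\cite{HaL}, limit the number of codeword symbols that a receiver reads. Natarajan, Krishnan and Lalitha~\cite{NKL} defined the function $\beta_G^*(r)$, the best broadcast rate for a side information graph $G$ when each receiver reads at most $r$ symbols per demanded symbol. As $r$ grows, this function decreases to the unconstrained optimum $\betaopt(G)$. The basic question about it is how fast it decreases. Does a moderate locality always suffice for a rate comparable to $\betaopt(G)$?

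At $r=1$ the answer is known. The value $\beta_G^*(1)$ is the fractional chromatic number of the interference graph~\cite{NKL}, which can be much larger than $\betaopt(G)$~\cite{BKL_LP}. That proof needs $r$ to be exactly $1$. For $r>1$, the trade-off among all codes is known for the directed $3$-cycle~\cite{NKL}. Other converses restrict the code. They cover linear codes for directed cycles and scalar linear codes for $N$-vertex graphs of minrank $N-1$~\cite{NDKL,NKLD}, scalar linear codes for random graphs~\cite{HaL}, and scalar linear re-encodings of a given code~\cite{KSCF}. Stronger tools for general problems are called for in~\cite{NKL,NKLD}. To our knowledge, it was not known whether $\beta_G^*(r)/\betaopt(G)$ is bounded over all $G$ for any fixed $r>1$.

Linear codes cannot show that this ratio is unbounded. With long messages, the zigzag construction of~\cite{TWB} turns any linear code for $G$ into a code of locality at most $2$ and at most twice the rate (Appendix~\ref{app:linear}). An example with a large ratio must therefore have only non-linear near-optimal codes, and its converse must hold against all non-linear codes.

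\subsection{Contributions and Organization}

We use the model of~\cite{NKL}, in which decoding is error free and the positions read by each receiver are fixed in advance (Section~\ref{sec:defn}). We first construct a base problem with fifteen special receivers. If the other receivers are served almost without waste, then the observations of these fifteen carry a constant fraction of the broadcast information (Section~\ref{sec:base}). We then prove that lexicographic powers $G$ of this problem satisfy
\begin{equation*}
\beta_G^*(N^\delta)\ \geq\ N^\delta\,\betaopt(G),
\end{equation*}
where $N$ is the number of vertices and $\delta>0$ is a very small absolute constant (Section~\ref{sec:poly}). Next we allow a receiver to demand several messages, as in~\cite{JoN}. In that model we give problems where every code of rate at most $(1+10^{-9})\betaopt$ has locality within a factor $600$ of what is obtained by reading the entire codeword, and this locality is arbitrarily large (Section~\ref{sec:fraction}). Section~\ref{sec:conclusion} lists some open questions.

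Several of our tools are borrowed. Blasiak, Kleinberg and Lubetzky~\cite{BKL_lex} built index coding problems from rank functions and amplified gaps by lexicographic products, in order to separate linear from non-linear codes. Our non-linear gate comes from a standard violation of Ingleton's inequality~\cite{Ing,MaS}. One step of our proof is the conditionally independent copy of Zhang and Yeung~\cite{ZhY}. The new ingredients are the base problem, the inequality for its special receivers, and a product argument that keeps track of the number of receivers in each information term.

{\em Notation:} We write $[n]=\{1,\dots,n\}$ and $\xb_S=(\xb_j,j\in S)$. Subsets of $[4]$ are written without braces, so that $13$ means $\{1,3\}$. All random variables take finitely many values.

\section{Definitions and Preliminaries} \label{sec:defn}

A \emph{unicast} problem has messages $\xb_1,\dots,\xb_N\in\Ac^m$, where $\Ac$ is a finite alphabet with $|\Ac|>1$. Receiver $i$ demands $\xb_{D_i}$ and knows $\xb_{K_i}$. The nonempty sets $D_i$ partition $[N]$, and $D_i\cap K_i=\varnothing$. A \emph{valid index code} consists of an arbitrary encoder with output $\cb\in\Ac^\ell$ and sets $R_i\subset[\ell]$ such that $\xb_{D_i}$ is a function of $(\cb_{R_i},\xb_{K_i})$ for every $i$. Its \emph{rate} and \emph{locality} are
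\begin{equation*}
\beta=\frac{\ell}{m},\qquad r=\max_i\frac{|R_i|}{m|D_i|}.
\end{equation*}
The infimum of $\beta$ over all valid codes and all $m$ is $\betaopt$.

Outside Section~\ref{sec:fraction} we take $D_i=\{i\}$. The problem is then given by its \emph{side information graph} $G$, which has an edge $(i,j)$ whenever $j\in K_i$. We denote by $\beta_G^*(r)$ the infimum of $\beta$ over all $m$ and all valid codes of locality at most $r$.

The \emph{lexicographic product} $G\bullet G'$ has vertex set $\Vc(G)\times\Vc(G')$, and the vertex $(i,j)$ knows
\begin{equation*}
\big(K_i\times\Vc(G')\big)\cup\big(\{i\}\times K_j\big).
\end{equation*}
The $n$-fold power of $G$ is written $G^{\bullet n}$.

\begin{lemma} \label{lem:mono}
Let the $\xb_j$ be independent and let $Y$ be any random variable. If $A\cap B=A'\cap B'=\varnothing$, $A\subset A'$ and $B\subset A'\cup B'$, then
$I(Y;\xb_A|\xb_B)\leq I(Y;\xb_{A'}|\xb_{B'})$.
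\end{lemma}
\begin{proof}
By independence, $I(Y;\xb_A|\xb_B)=I(Y,\xb_B;\xb_A)$. This does not decrease when $B$ is enlarged to $(A'\cup B')\setminus A$. The resulting quantity is one term of a chain rule expansion of $I(Y;\xb_{A'}|\xb_{B'})$.
\end{proof}

\begin{example} \label{ex:gate}
\emph{A gate that violates Ingleton's inequality.}
Let $\xi_1,\dots,\xi_4$ be independent uniform bits. For a pair $\phi=(\phi_1,\phi_2)$ of Boolean functions of $(\xi_3,\xi_4)$, the gate outputs
\begin{equation*}
\zeta=(\xi_1+\phi_1,\ \xi_2+\phi_2)\in\Fb_2^2 .
\end{equation*}
The output is independent of $(\xi_3,\xi_4)$. Hence, in bits, $I(\zeta;\xi_J)$ equals $|J|$ minus the entropy of the coordinates $J$ of $(\phi_1,\phi_2,\xi_3,\xi_4)$. Consider two choices of $\phi$:
\begin{align*}
&\big(\xi_3\xi_4,\ (1+\xi_3)(1+\xi_4)\big),\\
&\big(\alpha\xi_3+\alpha'\xi_4,\ (1+\alpha)\xi_3+(1+\alpha')\xi_4\big),
\end{align*}
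where $(\alpha,\alpha')$ is uniform on $\Fb_2^2$ and independent of the inputs. For both choices, $I(\zeta;\xi_J|\phi)$ is $0$ if $J\subset 34$, is $1/2$ for the five pairs other than $34$, is $1$ for every triple, and is $2$ for $J=[4]$. For $J=1$ and for $J=2$, the first choice gives $\frac34\log_2 3-1<0.19$ and the second gives $1/4$.

We select at random between the two choices, with the probabilities that make this last value exactly $1/5$. Then $\omega(J)=10\,I(\zeta;\xi_J|\phi)$ is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$J$ & $\varnothing,3,4,34$ & $1,2$ & other pairs & triples & $[4]$\\ \hline
$\omega(J)$ & $0$ & $2$ & $5$ & $10$ & $20$
\end{tabular}
\end{center}
We put $\omega(i|J)=\omega(J\cup\{i\})-\omega(J)$. The violation of Ingleton's inequality is the difference between
\begin{align}
\sum_{i\in 12,\,j\in 34}\omega(ij)-\omega(1)-\omega(2)-\omega(34)&=16, \label{eq:sixteen}\\
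\omega(123)+\omega(124)-\omega(12)&=15. \label{eq:fifteen}
\end{align}
\end{example}

\section{The Base Problem and Its Information Inequality} \label{sec:base}

\subsection{Construction}

Fix an integer $d\geq15$ and let $k=20d+15$. Define
\begin{equation*}
P_1=\varnothing,\quad P_2=\{1\},\quad P_3=P_4=\{1,2\},
\end{equation*}
and $\kappa_i=\omega(i|P_i)$. Thus $(\kappa_1,\dots,\kappa_4)=(2,3,5,5)$.

Messages will be located at \emph{sites} $a_{u,i}$, $b_{u,i}$ and $e_i$, where $u\in[d]$ and $i\in[4]$. The sites with index $u$ form \emph{module} $u$, and those with index $i$ form \emph{layer} $i$. We write $a_{u,J}=\{a_{u,j}:j\in J\}$, and similarly $b_{u,J}$. A \emph{request} $t$ consists of a site called its \emph{head}, a set of sites called its \emph{tail}, and a \emph{weight} $w_t$. The requests are listed below, with $u\in[d]$, $i\in[4]$ and $J\subset[4]\setminus\{i\}$.
\begin{center}
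\begin{tabular}{cclc}
 & head & tail & weight\\ \hline
(R1) & $a_{u,i}$ & $a_{u,J}\cup b_{u,J\cup\{i\}}$ & $\omega(i|J)$\\
(R2) & $b_{u,i}$ & $a_{u,P_i\cup\{i\}}\cup b_{u,P_i}$ & $\kappa_i$\\
(R3) & $b_{u,i}$ & $\{e_i\}\cup\{b_{u',i}:u'\neq u\}$ & $\kappa_i$\\
(R4) & $e_i$ & $\bigcup_{u'\in[d]}a_{u',P_i\cup\{i\}}$ & $\kappa_i$
\end{tabular}
\end{center}

\begin{definition}
The graph $F$ has $w_t$ vertices for each request $t$, all located at the head of $t$. A vertex of $t$ knows every vertex located in the tail of $t$. It also knows every vertex of another request with the same head, and nothing else.
\end{definition}

The requests (R1) of one module have total weight $\sum_J(2|J|-4)\,\omega(J)=152$. The four requests (R4) have total weight $15$, and their vertices are the special receivers. The vertex set $\Vc$ of $F$ has $182d+15$ elements.

\begin{lemma} \label{lem:base_code}
As $m\to\infty$, there are valid codes for $F$ with message length $m$ and codeword length at most $(k+o(1))m$.
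\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:base_code}.
\end{proof}

The code applies the gate of Example~\ref{ex:gate} to each module. For each layer, it also sends the sum of the messages at $e_i$ and at all the sites $b_{u,i}$. A special receiver decodes something from every module in order to cancel the unwanted terms of this sum. If the gate were linear, a short linear combination of the $d$ gate outputs would be enough. We will show that no efficient code has such a shortcut.

\subsection{Schedules}

\begin{definition}
A \emph{schedule} is a listing of all the sites in which some sites are each assigned one request. An assigned request has that site as its head, and its entire tail is listed earlier. The assigned weights must add up to $k$. The listing is cut into three consecutive, possibly empty, parts: the \emph{opening} $\Lc$, the \emph{middle} $\Mc$, and the \emph{closing}. We write $\mu$ for the weight assigned in the middle.
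\end{definition}

\begin{lemma} \label{lem:schedules}
Fix $u\in[d]$ and let $O_i=\{e_i\}\cup\{a_{u',i}:u'\neq u\}$. There are seven schedules with the following data.
\begin{enumerate}
\item[(I)] For each $i\in[4]$: $\Lc=a_{u,P_i}\cup\bigcup_{j\in P_i}O_j$, $\Mc=O_i$ and $\mu=0$.
\item[(II)] For each $i\in\{3,4\}$: $\Lc=a_{u,[4]}\cup b_{u,[4]}\cup O_1\cup O_2$, $\Mc=O_i$ and $\mu=5$.
\item[(III)] $\Mc=a_{u,[4]}$, $\Lc$ consists of all other sites, and $\mu=20$.
\end{enumerate}
In each of them, the opening or the closing has weight at least $k-30$. We call this the \emph{long part}.
\end{lemma}
\begin{proof}
A site is assigned a request only where this is stated.

(I) The opening lists its $a$-sites and then the sites $e_j$, $j\in P_i$, with (R4). Its weight is $\omega(P_i)\leq5$. The middle lists $O_i$.

The closing starts with the $b$-sites of the layers in $P_i$, in increasing order of layer, with (R2). These contribute $d\,\omega(P_i)$. Next come the sites $b_{u',i}$, $u'\neq u$, with (R2), then $b_{u,i}$ with (R3), and then $a_{u,i}$ with (R1) for $J=P_i$. These contribute $(d+1)\kappa_i$.

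The remaining layers $j$ follow in increasing order. If $J$ is the set of layers already completed, we list the $b$-sites of layer $j$, then its $a$-sites with (R1) for $J$, and then $e_j$ with (R4). The last assignment is allowed because $P_j\subset J$. This layer contributes $d\,\omega(j|J)+\kappa_j$. The total weight is $d\,\omega([4])+\sum_j\kappa_j=k$.

(II) The opening lists $b_{u,[4]}$, then $a_{u,j}$ for $j=1,\dots,4$ with (R1) for $J=[j-1]$, then the other $a$-sites of layers $1$ and $2$, and then $e_1,e_2$ with (R4). Its weight is $25$. The middle lists $O_i$, ending in $e_i$ with (R4), of weight $5$.

Let $\{i,i'\}=\{3,4\}$. For each $u'\neq u$, the closing lists $b_{u',1},b_{u',2},b_{u',i}$ with (R2), then $b_{u',i'}$, and then $a_{u',i'}$ with (R1) for $J=\{1,2,i\}$. It ends in $e_{i'}$ with (R4). Its weight is $20(d-1)+5=k-30$.

(III) List all $e_i$, then all $b_{u',i}$ with $u'\neq u$, and then the four sites $b_{u,i}$ with (R3), of total weight $15$. Then, module by module, list $a_{u',j}$ for $j=1,\dots,4$ with (R1) for $J=[j-1]$. Each module contributes $20$. Module $u$ comes last and supplies the middle.
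\end{proof}

\subsection{The inequality}

Let $\xb=(\xb_v,v\in\Vc)$ be independent random variables with arbitrary distributions. For a site or a set of sites $Z$, let $\xb_Z$ collect the variables located in $Z$. We say that a random variable $Y$ \emph{serves} a request $t$ if
\begin{equation*}
I(Y;\xb_{\text{head}(t)}\,|\,\xb_{\text{tail}(t)})\geq w_t .
\end{equation*}
Here, and in the next lemma, information may be measured in any fixed unit.

\begin{lemma} \label{lem:key}
Let $W$ serve the four requests (R4). Suppose that for each $u\in[d]$ there are a random variable $Y_u$ and a number $\eps_u\geq0$ such that
\begin{enumerate}
\item[(a)] $W$ is a function of $Y_u$;
\item[(b)] $Y_u$ serves the requests (R1) of module $u$; and
\item[(c)] $I(Y_u;\xb_{\Mc}|\xb_{\Lc})\leq\mu+\eps_u$ for the seven schedules given by Lemma~\ref{lem:schedules} for $u$.
\end{enumerate}
Then $I(W;\xb)\geq\sum_{u\in[d]}(1-30\eps_u)$.
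\end{lemma}
\begin{proof}
Fix $u$ and write $\eps=\eps_u$. Let $X_i=\xb_{a_{u,i}}$, $X=(X_1,\dots,X_4)$, $Z_i=\xb_{O_i}$, and
\begin{align*}
Q&=(Y_u,\xb_{b_{u,[4]}},Z_1,Z_2),\\
\Delta_u&=I(W;X_3,X_4\,|\,X_1,X_2,Z_1,Z_2).
\end{align*}
The conditioning in $\Delta_u$ is on the $a$-sites and $e$-sites of layers $1$ and $2$, so it is the same for every $u$. The chain rule and Lemma~\ref{lem:mono} give $\sum_u\Delta_u\leq I(W;\xb)$. It remains to prove that $\Delta_u\geq1-30\eps$.

\emph{Step 1: consequences of the hypotheses.}
Since $W$ serves (R4), Lemma~\ref{lem:mono} gives $I(W;X_i,Z_i|X_{P_i},Z_{P_i})\geq\kappa_i$. By (a) and schedule (I), $I(W;Z_i|X_{P_i},Z_{P_i})\leq\eps$. Subtracting, and using the independence of the messages, we obtain
\begin{equation} \label{eq:predict}
I(W,Z_{P_i},Z_i;X_i\,|\,X_{P_i})\geq\kappa_i-\eps,\quad i\in[4].
\end{equation}
For $i\in\{3,4\}$, the variable $Z_i$ is independent of the opening of schedule (II). Hence (c) gives
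\begin{equation} \label{eq:small}
I(Z_i;Q,X)\leq5+\eps,\quad i\in\{3,4\}.
\end{equation}
Schedule (III) and Lemma~\ref{lem:mono} give
\begin{equation} \label{eq:total}
I(Q,Z_i;X)\leq20+\eps,\quad i\in\{3,4\}.
\end{equation}
Finally, (b) gives
\begin{equation} \label{eq:local}
I(Q;X_i|X_J)\geq\omega(i|J),\quad i\notin J.
\end{equation}

\emph{Step 2: decoupling $Z_3$ and $Z_4$.}
None of the inequalities in \eqref{eq:predict}--\eqref{eq:local} involves both $Z_3$ and $Z_4$, and $\Delta_u$ involves neither. We now pass to the joint distribution that has the same marginals on $(Q,X,Z_3)$ and on $(Q,X,Z_4)$, and in which $Z_3$ and $Z_4$ are conditionally independent given $(Q,X)$. This preserves \eqref{eq:predict}--\eqref{eq:local}, the value of $\Delta_u$, and the independence of $X_1,\dots,X_4,Z_1,Z_2$. In the new distribution, define
\begin{align*}
p(J)&=I(W,Z_1,Z_2,Z_3,Z_4;X_J),\\
p^+(J)&=I(Q,Z_3,Z_4;X_J).
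\end{align*}
By \eqref{eq:local}, $I(Q;X)\geq20$. Conditional independence and \eqref{eq:total} therefore give
\begin{equation*}
I(Z_4;X|Q,Z_3)\leq I(Z_4;X|Q)\leq\eps .
\end{equation*}
Adding \eqref{eq:total} for $i=3$, we find $p^+([4])\leq20+2\eps$. By \eqref{eq:local}, the function $p^+-\omega$ is non-decreasing in $J$, so it takes values in $[0,2\eps]$. Since $(W,Z_1,Z_2)$ is a function of $Q$, every increment of $p$ is at most the same increment of $p^+$. Thus, for $J\subset J'$,
\begin{equation} \label{eq:increment}
p(J')-p(J)\leq\omega(J')-\omega(J)+2\eps .
\end{equation}

\emph{Step 3: a lower bound from \eqref{eq:sixteen}.}
Let $j\in\{3,4\}$. Adding \eqref{eq:predict} for $i=1,2,j$ shows that $p(12j)\geq10-3\eps$. By \eqref{eq:increment}, both $p(1j)$ and $p(2j)$ are at least $5-5\eps$. Taking $J=\varnothing$ in \eqref{eq:increment} gives $p(1),p(2)\leq2+2\eps$, $p(34)\leq2\eps$ and $p(12)\leq5+2\eps$.

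The $X_i$ are independent, so $p(J)$ is $\sum_{i\in J}H(X_i)$ minus a conditional entropy of $X_J$. Hence $p$ is supermodular, and
\begin{align*}
p([4])&\geq p(134)+p(234)-p(34)\\
&\geq\sum_{i\in12,\,j\in34}p(ij)-p(1)-p(2)-p(34)\\
&\geq16-26\eps .
\end{align*}
It follows that $p([4])-p(12)\geq11-28\eps$.

\emph{Step 4: an upper bound from \eqref{eq:fifteen}.}
By the chain rule, conditional independence and \eqref{eq:small},
\begin{align*}
&p([4])-p(12)\\
&\quad=\Delta_u+I(Z_3,Z_4;X_3,X_4\,|\,W,Z_1,Z_2,X_1,X_2)\\
&\quad\leq\Delta_u+I(Z_3,Z_4;Q,X)\\
&\quad\leq\Delta_u+I(Z_3;Q,X)+I(Z_4;Q,X)\\
&\quad\leq\Delta_u+10+2\eps .
\end{align*}
Comparison with Step~3 gives $\Delta_u\geq1-30\eps$.
\end{proof}

\section{A Polynomial Loss in Rate at Polynomial Locality} \label{sec:poly}

We now amplify Lemma~\ref{lem:key} to obtain our main result.

\begin{theorem} \label{thm:poly}
There are absolute constants $d$ and $\delta>0$ with the following property. For every $n\geq1$ and every alphabet, the directed graph $G=F^{\bullet n}$ on $N=(182d+15)^n$ vertices satisfies
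\begin{equation*}
\betaopt(G)\leq k^n\quad\text{and}\quad\beta_G^*(N^\delta)\geq N^\delta k^n .
\end{equation*}
In particular, $\beta_G^*(r)\geq N^\delta\betaopt(G)$ for $1\leq r\leq N^\delta$.
\end{theorem}

\subsection{Proof of achievability for Theorem~\ref{thm:poly}} \label{sec:concat}

We use the concatenated code of~\cite[Theorem~2.2]{BKL_lex}, which will be needed again later. For $z\in\Vc^n$, put $\cb(z)=\xb_z$. For a shorter sequence $z$, let $\cb(z)$ be the encoding, by Lemma~\ref{lem:base_code}, of the tuple $(\cb(z,v),v\in\Vc)$. The server sends $\cb(\varnothing)$, which has length at most $(k^n+o(1))m$.

Suppose that receiver $(z_1,\dots,z_n)$ has found $\cb(z_1,\dots,z_{j-1})$. Its side information determines $\cb(z_1,\dots,z_{j-1},v)$ for all $v\in K_{z_j}$, so it can decode $\cb(z_1,\dots,z_j)$. After $n$ steps it has its message. Hence $\betaopt(G)\leq k^n$.

\subsection{Proof of converse for Theorem~\ref{thm:poly}}

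Inside a product, what a receiver observes need not be a function of the messages of its own copy of $F$. We therefore work with a relaxation of index codes.

\begin{definition}
A \emph{system of level} $\lambda>0$ on a graph consists of jointly distributed random variables $\xb_v,\yb_v$, indexed by the vertices, such that the $\xb_v$ are independent and
\begin{equation*}
I(\yb_v;\xb_v|\xb_{K_v})\geq\lambda\quad\text{for all }v.
\end{equation*}
A finite list $\Sc$ of nonempty vertex sets, with repetitions allowed, \emph{certifies} a number $a>0$ if
\begin{equation*}
\sum_{S\in\Sc}I(\yb_S;\xb)\geq a\lambda
\end{equation*}
for every $\lambda$ and every system of level $\lambda$.
\end{definition}

\begin{lemma} \label{lem:product}
If $\Sc$ certifies $a$ for $G$ and $\Sc'$ certifies $a'$ for $G'$, then the list of all products $S\times S'$, with $S\in\Sc$ and $S'\in\Sc'$, certifies $aa'$ for $G\bullet G'$.
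\end{lemma}
\begin{proof}
Take a system of level $\lambda$ on $G\bullet G'$, and let $\bar\xb_i=\xb_{\{i\}\times\Vc(G')}$. For fixed $i$, the messages $\xb_{(i,j)}$ and the observations $(\yb_{(i,j)},\bar\xb_{K_i})$ form a system of level $\lambda$ on $G'$. As $\bar\xb_{K_i}$ is independent of $\bar\xb_i$, this gives
\begin{equation*}
\sum_{S'\in\Sc'}I(\yb_{\{i\}\times S'};\bar\xb_i\,|\,\bar\xb_{K_i})\geq a'\lambda .
\end{equation*}
Let $T$ be a uniformly random entry of $\Sc'$, independent of the system, and put $\bar\yb_i=(T,\yb_{\{i\}\times T})$. Then $\bar\xb_i,\bar\yb_i$ form a system of level $a'\lambda/|\Sc'|$ on $G$. Moreover,
\begin{equation*}
I(\bar\yb_S;\bar\xb)=\frac{1}{|\Sc'|}\sum_{S'\in\Sc'}I(\yb_{S\times S'};\xb).
\end{equation*}
Summing over $S\in\Sc$ proves the lemma.
\end{proof}

We next define a list for $F$. Let $S_0$ be the set of the $15$ special vertices. For $u\in[d]$, let $S_u$ consist of $S_0$ and the $152$ vertices of the requests (R1) of module $u$. For $h\in[7]$, let $S_{u,h}$ consist of $S_u$ and the $k$ vertices of the requests assigned in the $h^{\text{th}}$ schedule for $u$. Then $|S_{u,h}|\leq k+167$. The list $\Sc$ contains $S_0$ once and each $S_{u,h}$ thirty times.

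\begin{lemma} \label{lem:certificate}
The list $\Sc$ certifies $d(210k+1)$ for $F$.
\end{lemma}
\begin{proof}
Choose the unit of information so that $\lambda=1$. The vertices of a request have the same side information. By the chain rule and Lemma~\ref{lem:mono}, their observations together serve that request.

Expand $I(\yb_{S_{u,h}};\xb)$ by the chain rule along the $h^{\text{th}}$ schedule for $u$. By Lemma~\ref{lem:mono}, a site with an assigned request contributes at least the weight of that request. Hence $\eps_{u,h}=I(\yb_{S_{u,h}};\xb)-k$ is non-negative, and
\begin{equation*}
I(\yb_{S_{u,h}};\xb_{\Mc}|\xb_{\Lc})\leq\mu+\eps_{u,h}.
\end{equation*}
Lemma~\ref{lem:key} now applies with $W=\yb_{S_0}$, $Y_u=\yb_{S_u}$ and $\eps_u=\sum_h\eps_{u,h}$. It yields
\begin{equation*}
I(\yb_{S_0};\xb)\geq d-30\sum_{u,h}\big(I(\yb_{S_{u,h}};\xb)-k\big),
\end{equation*}
which is the required inequality.
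\end{proof}

Set $\gamma=10^{-5}$ and $d=2^{8/\gamma}$. We have $k/d\leq21$ and $15/k\leq1/d$. Using $(1+s)^\gamma\leq1+\gamma s$ for $s\geq0$,
\begin{align}
\frac{k^{1-\gamma}}{d}\sum_{S\in\Sc}|S|^\gamma
&\leq\frac kd\Big(\frac{15}{k}\Big)^{\gamma}+210k\Big(1+\frac{167}{k}\Big)^{\gamma} \nonumber\\
&\leq\frac{21}{256}+210k+35070\,\gamma \nonumber\\
&<210k+\frac12 . \label{eq:cost}
\end{align}
Let $\tau=(210k+1)/(210k+\frac12)>1$, and define $\delta$ by $|\Vc|^\delta=\tau$. Then $N^\delta=\tau^n$.

Consider any valid code for $G$ with rate $\beta$ and locality $r$. Take independent uniform messages and logarithms to the base $|\Ac|$. The observations $\yb_v=\cb_{R_v}$ form a system of level $m$. Each $\yb_S$ is determined by at most $\min\{\ell,rm|S|\}$ codeword symbols, so
\begin{equation} \label{eq:interpolate}
I(\yb_S;\xb)\leq m\min\{\beta,r|S|\}\leq m\,\beta^{1-\gamma}r^\gamma|S|^\gamma .
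\end{equation}
By Lemmas~\ref{lem:product} and~\ref{lem:certificate}, the $n$-fold products of entries of $\Sc$ certify $d^n(210k+1)^n$ for $G$. Summing \eqref{eq:interpolate} over these products gives
\begin{equation*}
d^n(210k+1)^n\leq\beta^{1-\gamma}r^\gamma\Big(\sum_{S\in\Sc}|S|^\gamma\Big)^n .
\end{equation*}
Together with \eqref{eq:cost}, this shows that every valid code satisfies
\begin{equation} \label{eq:tradeoff}
(\beta/k^n)^{1-\gamma}\,r^\gamma\geq N^\delta .
\end{equation}
If $r\leq N^\delta$, then $\beta\geq N^\delta k^n$. This proves Theorem~\ref{thm:poly}.

\subsection{Remarks}

The exponent obtained above is smaller than $2^{-800000}$, so the theorem is a statement about growth rate. A polynomial is the fastest growth possible, because uncoded transmission gives $\beta_G^*(1)\leq N$.

Locality enters the proof only through \eqref{eq:interpolate}. Hence \eqref{eq:tradeoff} also holds if each receiver is given an arbitrary function of the codeword with values in $\Ac^{\lfloor rm\rfloor}$. A helper that stores the codeword and computes a short reply for each receiver therefore cannot avoid the loss, if it does not see the receiver's side information.

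\section{Near-Optimal Rate Can Force Long Reads} \label{sec:fraction}

In this section a receiver may demand several messages. Let $D_{\min}=\min_i|D_i|$. A code of rate $\beta$ has locality at most $\beta/D_{\min}$, which is the value obtained when everyone reads the whole codeword. The next theorem shows that this can be nearly best possible.

\begin{theorem} \label{thm:fraction}
For every $M$ there is a unicast problem, whose receivers may demand several messages, with $\betaopt\geq MD_{\min}$ and the following property. Every valid code of rate $\beta\leq(1+10^{-9})\betaopt$ has a receiver $i$ with
\begin{equation*}
|D_i|\leq3D_{\min}\quad\text{and}\quad|R_i|\geq\ell/200 .
\end{equation*}
Hence its locality is at least $\beta/(600D_{\min})$.
\end{theorem}

\subsection{Construction}

Take $d\geq\max\{10^6,M\}$ in the definition of $F$, and put
\begin{equation*}
n=\lfloor k/10^6\rfloor,\qquad\rho=(1-30/k)^n\geq1-3\cdot10^{-5}.
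\end{equation*}
We define two kinds of \emph{groups} $h=(D_h,K_h)$, each a pair of disjoint subsets of $\Vc$.
\begin{itemize}
\item Each request of positive weight gives a \emph{small} group. Here $D_h$ is its vertex set, and $K_h$ is the common side information set of these vertices. We have $|D_h|\geq2$.
\item Each of the $7d$ schedules of Lemma~\ref{lem:schedules} gives a \emph{large} group. Here $D_h$ consists of the vertices of the requests assigned in the long part, and $K_h$ of all other vertices located in or before that part. We have $k-30\leq|D_h|\leq k$.
\end{itemize}
For any valid code for $F$, the codeword and the messages in $K_h$ determine the messages in $D_h$. For a large group, one decodes the requests in the order of the schedule.

For a sequence $g=(g_1,\dots,g_j)$ of groups, $0\leq j\leq n$, define subsets of $\Vc^n$ by
\begin{align*}
D(g)&=D_{g_1}\times\dots\times D_{g_j}\times\Vc^{n-j},\\
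K(g)&=\bigcup_{i\leq j}D_{g_1}\times\dots\times D_{g_{i-1}}\times K_{g_i}\times\Vc^{n-i}.
\end{align*}
There is one receiver for each sequence $g$ of length $n$ with at most one small group. This receiver demands one message of its own at each point of $D(g)$. It knows all the other messages placed at points of $D(g)\cup K(g)$.

Call a receiver \emph{special} if its sequence contains the group of a request (R4). A special receiver demands at most $5k^{n-1}$ messages, and every receiver demands at least $2\rho k^{n-1}$. Thus special receivers demand at most $3D_{\min}$ messages. A receiver with only large groups demands at least $\rho k^n$ messages. Therefore $\betaopt\geq\rho k^n\geq MD_{\min}$.

\subsection{Proof of achievability for Theorem~\ref{thm:fraction}}

Give $\Ac$ the structure of a cyclic group. At each point of $\Vc^n$, add up the messages placed there, and apply the code of Section~\ref{sec:concat} to these sums.

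Suppose that receiver $g$ has found $\cb(z)$ for all $z\in D_{g_1}\times\dots\times D_{g_{j-1}}$. It computes $\cb(z,v)$ for $v\in K_{g_j}$ from its side information, and then decodes $\cb(z,v)$ for $v\in D_{g_j}$. After $n$ steps it has the sums at all points of $D(g)$, and it subtracts the messages it knows. Hence $\betaopt\leq k^n$.

\subsection{Proof of converse for Theorem~\ref{thm:fraction}}

Suppose that a valid code has $\ell\leq(1+10^{-9})k^nm$ and that every special receiver reads fewer than $\ell/200$ symbols. We derive a contradiction. Take independent uniform messages and logarithms to the base $|\Ac|$. For $Z\subset\Vc^n$, let $\xb_Z$ collect the messages placed in $Z$. For a sequence $g$ of $j$ large groups, put
\begin{equation*}
\nu(g)=\frac{I(\cb;\xb_{D(g)}\,|\,\xb_{K(g)})}{m\,|D_{g_1}|\cdots|D_{g_j}|\,k^{n-j}} .
\end{equation*}
The empty sequence has $\nu\leq1+10^{-9}$. A sequence of length $n$ has $\nu\geq1$, by Lemma~\ref{lem:mono} and the validity of the code.

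\begin{lemma} \label{lem:descent}
Under these assumptions, if $j<n$ and $\nu(g)\leq1+10^{-9}$, then some large group $h$ satisfies
\begin{equation*}
\nu(g,h)\leq\nu(g)-\frac{1}{100k}.
\end{equation*}
\end{lemma}
\begin{proof}
For $v\in\Vc$, let $\bar\xb_v$ collect the messages placed in
\begin{equation*}
D_{g_1}\times\dots\times D_{g_j}\times\{v\}\times\Vc^{n-j-1}.
\end{equation*}
These variables and $\xb_{K(g)}$ are mutually independent. Let $Y=(\cb,\xb_{K(g)})$, and measure information in multiples of
\begin{equation*}
U=\rho\,m\,|D_{g_1}|\cdots|D_{g_j}|\,k^{n-j-1}\geq\rho^2mk^{n-1}
\end{equation*}
symbols. Put $\nu'=\nu(g)/\rho$, so that $\nu'\leq1+4\cdot10^{-5}$. Then $I(Y;\bar\xb)=k\nu'$, and every large group $h$ satisfies
\begin{equation} \label{eq:large}
I(Y;\bar\xb_{D_h}|\bar\xb_{K_h})=|D_h|\,\nu(g,h)/\rho .
\end{equation}

For each small group $h$, extend $(g,h)$ by large groups to a receiver $g'$. This receiver demands at least $|D_h|U$ symbols. Also $D(g')\subset D(g,h)$ and $K(g')\subset D(g,h)\cup K(g,h)$. Lemma~\ref{lem:mono} gives
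\begin{equation*}
I(\cb_{R_{g'}},\xb_{K(g)};\bar\xb_{D_h}|\bar\xb_{K_h})\geq|D_h| .
\end{equation*}
By Lemma~\ref{lem:mono} again, $(\cb_{R_{g'}},\xb_{K(g)})$ serves the request of $h$ with respect to $\bar\xb$. In particular, $Y$ serves every request. Let $W$ consist of $\xb_{K(g)}$ and the symbols read by the four special receivers obtained in this way. Then $W$ is a function of $Y$ and serves the requests (R4).

Assume that the lemma fails. Take one of the $7d$ schedules, and let its long part have weight $k-s$, where $s\leq30$. Expand $I(Y;\bar\xb)=k\nu'$ along this schedule. By \eqref{eq:large} and Lemma~\ref{lem:mono}, the long part contributes at least $(k-s)\nu'-1/(100\rho)$. The part at the other end contributes at least its weight $s-\mu$. Therefore
\begin{equation*}
I(Y;\bar\xb_{\Mc}|\bar\xb_{\Lc})\leq\mu+s(\nu'-1)+\frac{1}{100\rho}\leq\mu+\frac1{60}.
\end{equation*}
Lemma~\ref{lem:key}, with $Y_u=Y$ and $\eps_u=1/60$, gives $I(W;\bar\xb)\geq d/2$. Since $\xb_{K(g)}$ is independent of $\bar\xb$, the four special receivers together read at least $dU/2\geq\rho^2k^nm/42$ symbols. This exceeds $\ell/50$, contrary to our assumption on the code.
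\end{proof}

Apply Lemma~\ref{lem:descent} $n$ times, starting from the empty sequence. We obtain $1\leq1+10^{-9}-n/(100k)$. This is impossible, because $n/k>\frac12\cdot10^{-6}$. Theorem~\ref{thm:fraction} follows.

\section{Conclusion and Discussion} \label{sec:conclusion}

\subsection*{Relation to other problems}

In a linear code, each receiver can decode from a linear function of the codeword that is exactly as long as its demand. This function is common information between the codeword and the messages that the receiver knows or wants. The existence of common information is also why linear rank functions obey Ingleton's inequality. Theorem~\ref{thm:poly} and the remarks after it show that non-linear index codes lack this property even approximately. It cannot always be restored by making both the codeword and these functions $N^{o(1)}$ times longer.

The $k$-limited-access schemes of~\cite{KSCF} re-encode a given linear code so that every receiver uses few transmissions. By Theorem~\ref{thm:poly}, no analogous transformation of arbitrary index codes can achieve constant locality at a constant-factor cost in rate.

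\subsection*{Conclusion}

We have shown that $\beta_G^*(r)$ can stay polynomially far above $\betaopt(G)$ until $r$ is itself polynomial in the number of receivers. The best exponents in this statement remain unknown. We also do not know whether Theorem~\ref{thm:poly} holds for undirected graphs, or for receivers whose queries depend on the values of their side information. Finally, it is open whether Theorem~\ref{thm:fraction} holds when each receiver demands a single message.

\appendices

\section{Proof of Lemma~\ref{lem:base_code}} \label{app:base_code}

It is enough to treat $\Ac=\Fb_2$, because writing messages and codewords in another alphabet changes the rate by $o(1)$. Fix $\eta>0$ and let $L=\lceil(10+\eta)m\rceil$. Requests of weight zero have no messages and are ignored. Let $\xb_t\in\Fb_2^{w_tm}$ be the concatenation of the messages of request $t$. Let $\pmb{s}_{u,i}\in\Fb_2^{\kappa_im}$ be the sum of the two vectors $\xb_t$ with head $b_{u,i}$.

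\emph{Encoding.}
Choose independent uniformly random functions $C_t:\Fb_2^{w_tm}\to\Fb_2^L$ for the requests (R1), and $C_{u,i}:\Fb_2^{\kappa_im}\to\Fb_2^L$ for all $u,i$. Put
\begin{equation} \label{eq:inputs}
\pmb{\xi}_{u,i}=C_{u,i}(\pmb{s}_{u,i})+\sum_{t:\ \text{head}(t)=a_{u,i}}C_t(\xb_t).
\end{equation}
These vectors are independent and uniform. For each module $u$, apply the gate of Example~\ref{ex:gate} coordinatewise to $\pmb{\xi}_{u,1},\dots,\pmb{\xi}_{u,4}$, with an independent choice of $\phi$ in each coordinate. All random choices are part of the code and are known to the receivers. The server sends the gate outputs and the four vectors
\begin{equation} \label{eq:sums}
\xb_{e_i}+\sum_{u\in[d]}\pmb{s}_{u,i},\qquad i\in[4].
\end{equation}
The total length is $2dL+15m$.

\emph{Decoding.}
Suppose that a receiver knows $\pmb{\xi}_{u,j}$ for $j\in J$, and all but one of the summands of $\pmb{\xi}_{u,i}$ in \eqref{eq:inputs}. Suppose also that the missing summand has an argument of $\omega(i|J)m$ bits. Then $\pmb{\xi}_{u,i}$ is a word of a known, uniformly random codebook of rate at most $\omega(i|J)/(10+\eta)$. The receiver sees this word through a memoryless channel whose mutual information under uniform input is
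\begin{equation*}
I(\xi_i;\zeta,\xi_J,\phi)=\omega(i|J)/10 .
\end{equation*}
A random codebook of rate bounded strictly below the mutual information has average error probability tending to zero~\cite[Section~7.7]{CoT}. So the receiver finds the missing argument with probability tending to one.

This handles the requests (R1). A receiver of (R2) finds $\pmb{s}_{u,i}$ in the same way, with $J=P_i$, and subtracts the other vector located at $b_{u,i}$. A receiver of (R3) uses \eqref{eq:sums} directly. A receiver of (R4) with head $e_i$ decodes $\pmb{s}_{u,j}$, and hence $\pmb{\xi}_{u,j}$, for every $u$ and for $j\in P_i\cup\{i\}$ in increasing order. It uses $J=P_j$ at each step, which is possible because those layers have already been decoded. It then obtains $\xb_{e_i}$ from \eqref{eq:sums}.

\emph{Removing errors.}
We use the translation argument of Langberg and Effros~\cite{LaE}. For large $m$, fix the random choices so that at least half of all message tuples are \emph{good}, meaning that every receiver decodes them correctly. Choose $|\Vc|m+1$ independent uniform shifts in $\Fb_2^{|\Vc|m}$. For a fixed tuple $\xb$, the probability that no shift moves it to a good tuple is at most $2^{-|\Vc|m-1}$. By the union bound, some list of shifts works for every $\xb$.

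The server sends the index of a suitable shift and the codeword of the shifted tuple. Each receiver shifts its side information, decodes, and undoes the shift. The index costs $O(\log m)$ bits. Letting $\eta$ tend to zero slowly with $m$ completes the proof.

\section{Linear Codes Can Be Made Local} \label{app:linear}

This appendix justifies a remark in the introduction and is not used in the theorems. It is a direct adaptation of the zigzag codes of Tamo, Wang and Bruck~\cite{TWB}.

Take a linear code for a graph $G$, with rate $\beta$ and message length $m$. Its decoders can be taken to be linear. Hence receiver $i$ needs only its side information and a linear function $\pmb{z}_i$ of the codeword, of length $m$.

Let $s=\lfloor\beta\rfloor+1$, and run one instance of the code for each $t\in\mathbb{Z}_s^N$, obtaining $\cb(t)$ and $\pmb{z}_i(t)$. Write $\pmb{1}_j$ for the $j^{\text{th}}$ unit vector. For every $t$, send $\cb(t)$ and the $s-1$ vectors
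\begin{equation*}
\sum_{j\in[N]}\pmb{z}_j(t+h\pmb{1}_j),\qquad h=1,\dots,s-1 .
\end{equation*}
Receiver $i$ reads only the transmissions with $t_i=0$. For such $t$ and $j\neq i$, it has read $\cb(t+h\pmb{1}_j)$, so it can cancel the $j^{\text{th}}$ term. It thereby obtains $\pmb{z}_i$ for every instance. The new code has rate $\beta+s-1\leq2\beta$ and locality $(\beta+s-1)/s\leq2$.

\end{document}
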